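# Improving on the James–Stein estimator of a complex scale matrix in unitarily invariant models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S=\Sigma^{1/2}W\Sigma^{1/2}$ be a complex scatter matrix with finite Stein risk, where $W$ is positive definite, unitarily invariant in law, and not almost surely a multiple of the identity. We prove that, for all positive, nondecreasing and nonconstant weights, the Dey–Srinivasan type estimator has strictly smaller Stein risk than the James–Stein type estimator at every $\Sigma$. The gain has an explicit lower bound, and the ordering of the weights is necessary. With weights determined by the law of $W$, the estimator is minimax among estimators based on $S$. This extends a theorem of Konno from error densities that depend on a single trace to independent elliptical observations, matrix-variate $t$ errors and affine equivariant scatter statistics satisfying the above conditions. The proof uses a coupling of Gelfand–Tsetlin patterns in place of the Haff–Stein identity.

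**Key words:** scale matrix, Stein loss, minimax, unitary invariance, complex elliptical distribution, Gelfand–Tsetlin pattern.

**MSC:** primary 62H12; secondary 62C20, 60B20.

## 1 Introduction

We study the estimation of the $p\times p$ positive definite Hermitian matrix $\Sigma=\Gamma\Gamma^*$ in the complex linear model
$$Y=X\beta+E,\qquad E=E_0\Gamma^*. \tag{1}$$
Here $Y$ is $N\times p$, $X$ is a known $N\times d$ matrix of rank $d$, $\beta$ is unknown, and $n=N-d$. The law of $E_0$ does not involve the parameters. Our structural assumption is that $E_0Q$ has the same law as $E_0$ for every $p\times p$ unitary matrix $Q$.

A special case of (1) is the elliptically contoured model in which $E$ has density
$$\operatorname{Det}(\Sigma)^{-N}f(\operatorname{Tr}(\Sigma^{-1}e^*e)),\qquad e\in\mathbb C^{N\times p}. \tag{2}$$
This case is restrictive. Under (2) the error matrix is a random scalar multiple of a normalized Gaussian matrix, and its rows are independent only when they are normal. Thus (2) excludes the independent heavy-tailed observations used in signal processing (Ollila et al., 2012).

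For real normal samples, James and Stein (1961) obtained a minimax estimator by weighting the columns of the Cholesky factor of the sample covariance matrix. Stein (1977) and Dey and Srinivasan (1985) showed that it is better to put the same weights on the ordered eigenvalues. Kubokawa and Srivastava (1999) proved this for the real version of (2). Konno (2007, Theorem 2.1), whose result is our starting point, proved it for (2) with the weights $(n+p+1-2k)^{-1}$.

Later work treats singular normal models (Tsukuma, 2016) and data-based losses in elliptical models (Haddouche et al., 2020). All these comparisons with eigenvalue estimators rest on versions of the Haff–Stein identity, and hence on the form of the density. The improvement of Takemura (1984) needs only convexity and invariance, but it concerns a different estimator, defined by an integral over the group. For M-estimators of scatter, Ollila et al. (2021) choose a linear shrinkage by approximating the mean squared error.

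We show that in the complex case the comparison does not require (2), or any density. It holds for every nondegenerate unitarily invariant law with finite risk, and it holds exactly when the weights are nondecreasing. The minimax weights of every such law are shown to be nondecreasing, so each model has a minimax estimator of Dey–Srinivasan form among estimators based on the scatter matrix. The key inequality is valid conditionally on the eigenvalues of the standardized scatter matrix. Our method is specific to the complex field, and we make no claim about the real analogue.

Section 2 states four lemmas on unitary orbits and derives the dominance and minimaxity results from them. Section 3 supplies the deferred proofs.

## 2 Main Result

Let $p\ge2$, and let $\mathcal T$ be the group of $p\times p$ complex lower triangular matrices with positive diagonal. We use the canonical form
$$S=\Gamma W\Gamma^*,\qquad \Sigma=\Gamma\Gamma^*,\qquad \Gamma\in\mathcal T, \tag{3}$$
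and the Stein loss
$$\mathcal L(\hat\Sigma,\Sigma)=\operatorname{Tr}(\hat\Sigma\Sigma^{-1})-\log\operatorname{Det}(\hat\Sigma\Sigma^{-1})-p, \tag{4}$$
whose expectation is written $\mathcal R(\hat\Sigma,\Sigma)$. Our assumptions are the following.

**(A1)** $W$ is positive definite, its law does not depend on $\Sigma$, and $QWQ^*$ has the same law as $W$ for every unitary $Q$.

**(A2)** With positive probability, $W$ is not a multiple of $I_p$.

**(A3)** $\mathbb E[\operatorname{Tr}W]<\infty$ and $\mathbb E|\log\operatorname{Det}W|<\infty$.

By (A1), replacing $\Gamma$ with any other square root of $\Sigma$ leaves the law of $S$ unchanged. Condition (A3) says that $S$ itself has finite risk.

In model (1), the form (3) and the invariance in (A1) hold for every statistic satisfying $S(Y+X\beta')=S(Y)$ for all $\beta'$ and $S(YA^*)=AS(Y)A^*$ for all nonsingular $A$. Indeed, one takes $W=S(E_0)$. Examples are the residual sum of squares matrix and the regression invariant, affine equivariant M-estimators of scatter. The rows of $E_0$ may be dependent, or independent with different spherical laws.

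### 2.1 Inequalities on unitary orbits

For $c=(c_1\ge\dots\ge c_p>0)$, write $C\sim\mathcal O(c)$ if $C=Q\operatorname{Diag}(c)Q^*$ with $Q$ Haar distributed on the unitary group. Let $C_{[j]}$ be the lower right $j\times j$ block of $C$. If $M$ has positive eigenvalues, let $\Lambda_j(M)$ be the sum of the logarithms of the $j$ largest ones.

A *Gelfand–Tsetlin pattern* is a real array $x=(x_i^{(m)})_{1\le i\le m\le p}$ with
$$x_i^{(m+1)}\ge x_i^{(m)}\ge x_{i+1}^{(m+1)}.$$
Put $|x^{(m)}|=\sum_i x_i^{(m)}$, and let $\mathcal P(c)$ be the polytope of patterns with $x^{(p)}=c$. Scalar functions act on patterns entrywise. We use the following result of Baryshnikov (2001).

**(B)** If $c_1>\dots>c_p$ and $C\sim\mathcal O(c)$, then the eigenvalues of $C_{[1]},\dots,C_{[p]}$ form a pattern uniformly distributed on $\mathcal P(c)$.

For a nonnegative pattern $x$, a number $u\ge0$ and a set $I\subset\{1,\dots,p\}$, define
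$$n_m(x;u)=\#\{i:x_i^{(m)}>u\},\qquad e(x;u,I)=\sum_{m\in I}\{n_m(x;u)-n_{m-1}(x;u)\},$$
where $n_0=0$. By interlacing, each summand is $0$ or $1$.

Fix $1\le j\le p$. Order the $j$-element subsets of $\{1,\dots,p\}$ by comparing their increasing enumerations componentwise. The least subset is $I^\circ=\{1,\dots,j\}$. Call a pair $(I,J)$ of nondecreasing maps from $[0,\infty)$ to these subsets *feasible* if $I(u)\le J(u')$ for all $u,u'$. For nonnegative patterns $x,y$, set
$$G_j(x,y)=\max_{(I,J)\text{ feasible}}\left\{\int_0^\infty e(x;u,I(u))\,du+\int_0^\infty e(y;u,J(u))\,du\right\}. \tag{5}$$
The integrands are bounded and vanish outside a fixed interval, so the maximum is attained by Helly's selection theorem.

**Lemma 2.1** Let $c_1>\dots>c_p>1$ and $b_1>\dots>b_p>1$. Let $C\sim\mathcal O(c)$, and let $B$ be a fixed Hermitian matrix with eigenvalues $b$. If $\gamma$ and $\gamma'$ are independent and uniform on $\mathcal P(c)$ and $\mathcal P(b)$, then
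$$\mathbb E[\Lambda_j(BC)]=\mathbb E[G_j(\log\gamma,\log\gamma')].$$

**Proof.** See Section 3.1.

The next lemma is deterministic and is the main step. Put
$$H_j(x,y)=G_j(x,y)-|x^{(j)}|-\sum_{i=1}^j y_i^{(p)}.$$

**Lemma 2.2** Let $c_p\ge1$, let $\gamma\in\mathcal P(c)$, and let $y$ be a nonnegative pattern. For every $t\ge0$,
$$H_j(\log\gamma,y)\ge(1+t/c_1)\,H_j(\log(\gamma+t),y).$$

**Proof.** See Section 3.2.

**Lemma 2.3** Let $c_1\ge\dots\ge c_p>0$, let $C\sim\mathcal O(c)$, and let $B$ be positive definite. Define
$$D_j(t)=\mathbb E\big[\Lambda_j(B(C+tI_p))-\log\operatorname{Det}(C_{[j]}+tI_j)\big]-\Lambda_j(B). \tag{6}$$
Then $D_j(0)\ge(1+t/c_1)D_j(t)$ for all $t\ge0$.

**Proof.** The quantity (6) depends on $B$ only through its eigenvalues $b$, and it is continuous in $(b,c)$. It is unchanged when $b$, or the pair $(c,t)$, is multiplied by a positive constant. We may therefore assume that $b$ and $c$ are as in Lemma 2.1.

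If $\gamma$ is uniform on $\mathcal P(c)$, then $\gamma+t$ is uniform on $\mathcal P(c+t)$. Lemma 2.1 and (B) give
$$D_j(t)=\mathbb E[H_j(\log(\gamma+t),\log\gamma')].$$
Now apply Lemma 2.2. $\square$

**Lemma 2.4** Let $c_1\ge\dots\ge c_p>0$ and $C\sim\mathcal O(c)$. Put $\tau_0=0$ and $\tau_j=\mathbb E[\operatorname{Tr}\{(C_{[j]})^{-1}\}]$. Then $2\tau_j\le\tau_{j-1}+\tau_{j+1}$ for $1\le j<p$.

**Proof.** See Section 3.3.

### 2.2 Alternative estimators

Write $S=TT^*=ULU^*$, where $T\in\mathcal T$, $U=(u_1,\dots,u_p)$ is unitary, and $L=\operatorname{Diag}(\ell_1,\dots,\ell_p)$ with $\ell_1\ge\dots\ge\ell_p$. In case of ties, any measurable choice of $U$ is allowed. For positive weights $v=(v_1,\dots,v_p)$, the James–Stein and Dey–Srinivasan type estimators are
$$\hat\Sigma_v^{(JS)}=T\operatorname{Diag}(v_1,\dots,v_p)T^*,\qquad \hat\Sigma_v^{(DS)}=U\operatorname{Diag}(v_1\ell_1,\dots,v_p\ell_p)U^*. \tag{7}$$

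Let $W=RR^*$ with $R=(r_{ik})\in\mathcal T$, so that $T=\Gamma R$. Set
$$\zeta_i=(R^*R)_{ii},\qquad \xi_i=\ell_i\,u_i^*\Sigma^{-1}u_i.$$
These numbers are positive and $\sum_i\zeta_i=\sum_i\xi_i=\operatorname{Tr}W$. For both estimators,
$$\operatorname{Det}(\hat\Sigma\Sigma^{-1})=v_1\cdots v_p\operatorname{Det}W. \tag{8}$$
Summation by parts gives
$$\operatorname{Tr}\{(\hat\Sigma_v^{(JS)}-\hat\Sigma_v^{(DS)})\Sigma^{-1}\}=\sum_{i=1}^p v_i(\zeta_i-\xi_i)=\sum_{k=1}^{p-1}(v_{k+1}-v_k)\sum_{i>k}(\zeta_i-\xi_i). \tag{9}$$

Let $\sigma_1\ge\dots\ge\sigma_p$ and $w_1\ge\dots\ge w_p$ be the eigenvalues of $\Sigma$ and $W$. Write $\mathbb E_w$ for conditional expectation given $w$. Under (A1), the conditional law of $W$ is $\mathcal O(w)$. For $1\le k<p$, define
$$\eta_k(w)=w_p\,\mathbb E_w\left[\log\left(1+\frac{|r_{k+1,k}|^2}{r_{kk}^2}\right)\right].$$

**Proposition 2.1** Assume (A1). For every $\Sigma$ and $1\le k<p$,
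$$\mathbb E_w\Big[\sum_{i>k}(\zeta_i-\xi_i)\Big]\ge\eta_k(w)\,\frac{\sigma_{k+1}}{\sigma_k}. \tag{10}$$
Moreover, $\eta_k(w)>0$ unless $w_1=w_p$.

**Proof.** Fix $w$ and put $j=p-k$, $C=W^{-1}$ and $B=(\Gamma^*\Gamma)^{-1}$. The largest eigenvalue of $C$ is $c_1=1/w_p$. Partition matrices into blocks of sizes $k$ and $j$. Since $C_{22}^{-1}=R_{22}R_{22}^*$,
$$\sum_{i>k}\zeta_i=\operatorname{Tr}(C_{22}^{-1}). \tag{11}$$
Cauchy's interlacing theorem gives, for positive definite $M$,
$$\Lambda_j(M)\ge\log\operatorname{Det}(F^*MF)\qquad\text{whenever }F^*F=I_j. \tag{12}$$

The matrix $B(C+tI_p)$ has the same eigenvalues as $S^{-1}+t\Sigma^{-1}$. Apply (12) to the latter with $F=U_2=(u_{k+1},\dots,u_p)$. Equality holds at $t=0$, and hence
$$\Lambda_j(B(C+tI_p))-\Lambda_j(BC)\ge\log\operatorname{Det}(I_j+tA),$$
where $A=L_{22}^{1/2}U_2^*\Sigma^{-1}U_2L_{22}^{1/2}$ has trace $\sum_{i>k}\xi_i$. Together with Lemma 2.3 this yields
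$$\mathbb E_w\big[\log\operatorname{Det}(I_j+tC_{22}^{-1})-\log\operatorname{Det}(I_j+tA)\big]\ge D_j(0)-D_j(t)\ge\frac{tw_p}{1+tw_p}D_j(0).$$
Both $A$ and $C_{22}^{-1}$ are positive definite with trace at most $\sum_iw_i$. Dividing by $t$ and letting $t\downarrow0$, we obtain by bounded convergence
$$\mathbb E_w\Big[\sum_{i>k}(\zeta_i-\xi_i)\Big]\ge w_pD_j(0). \tag{13}$$

To bound $D_j(0)$, we may replace $B$ by $\operatorname{Diag}(\sigma_1^{-1},\dots,\sigma_p^{-1})$, which has the same eigenvalues. With $M=B^{1/2}CB^{1/2}$ we then have
$$D_j(0)=\mathbb E_w[\Lambda_j(M)-\log\operatorname{Det}M_{22}].$$
Use (12) with $F=M^{1/2}(0,I_j)^*M_{22}^{-1/2}$. Since $(M^2)_{22}=M_{22}^2+M_{21}M_{12}$, it gives
$$\Lambda_j(M)-\log\operatorname{Det}M_{22}\ge\log\operatorname{Det}(I_j+KK^*)\ge\log(1+\operatorname{Tr}KK^*),$$
where $K=M_{22}^{-1}M_{21}$.

From $CW=I_p$ we get $C_{22}^{-1}C_{21}=-W_{21}W_{11}^{-1}=-R_{21}R_{11}^{-1}$. The entry in the first row and last column of $K$ is therefore
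$$-(\sigma_{k+1}/\sigma_k)^{1/2}\,r_{k+1,k}/r_{kk}.$$
Since $\log(1+\theta z)\ge\theta\log(1+z)$ for $0\le\theta\le1$ and $z\ge0$, inequality (10) follows from (13).

Finally, suppose that $\eta_k(w)=0$. Then one entry of $W_{21}W_{11}^{-1}$ vanishes almost surely. By invariance under permutations within the two blocks, all its entries do, so $W_{21}=0$ almost surely. Invariance under all permutations shows that $W$ is almost surely diagonal. By continuity, every matrix in the orbit is diagonal, which forces $w_1=w_p$. $\square$

Under (A3), put
$$\kappa_i=\mathbb E[\zeta_i],\qquad \tilde v_i=1/\kappa_i,\qquad \rho=\sum_{i=1}^p\log\kappa_i-\mathbb E[\log\operatorname{Det}W]. \tag{14}$$
The minimaxity statement in the next proposition is the classical Hunt–Stein argument (Kiefer, 1957; James and Stein, 1961). We include it because $W$ need not have a density.

**Proposition 2.2** Assume (A1)–(A3). Then $\tilde v_1\le\dots\le\tilde v_p$ and $\tilde v_1<\tilde v_p$. The estimator $\hat\Sigma^{(JS)}_{\tilde v}$ has constant risk $\rho$, and $\rho$ is the minimax risk among estimators based on $S$.

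**Proof.** By (11) and Lemma 2.4, applied conditionally on $w$, the sum $\kappa_{p-j+1}+\dots+\kappa_p$ is convex in $j$. Thus $\kappa_1\ge\dots\ge\kappa_p$. Next, $\zeta_1\ge r_{11}^2+|r_{21}|^2$ and $\mathbb E[r_{11}^2]=\mathbb E[\operatorname{Tr}W]/p$. By (A2) and Proposition 2.1, $r_{21}\ne0$ with positive probability. Hence $\kappa_1$ exceeds the average of the $\kappa_i$, and $\kappa_1>\kappa_p$. The value of the risk follows from (8) and $\sum_i\tilde v_i\kappa_i=p$.

For the lower bound, let $\mathcal K\subset\mathcal T$ be a compact set containing the identity, with $\theta=\Pr(R\in\mathcal K)>0$. Put $A_{\mathcal K}=\mathbb E[1_{\mathcal K}(R)R^*R]$. Minimizing over positive definite $V$ gives
$$\rho_{\mathcal K}:=\min_V\mathbb E[1_{\mathcal K}(R)\mathcal L(RVR^*,I_p)]=\theta\log\operatorname{Det}(A_{\mathcal K}/\theta)-\mathbb E[1_{\mathcal K}(R)\log\operatorname{Det}W].$$
Invariance under diagonal unitary matrices gives $\mathbb E[R^*R]=\operatorname{Diag}(\kappa_1,\dots,\kappa_p)$. Therefore $\rho_{\mathcal K}\to\rho$ as $\mathcal K\uparrow\mathcal T$.

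Write an arbitrary estimator as $\hat\Sigma=TV(T)T^*$. Its loss is $\mathcal L(RV(\Gamma R)R^*,I_p)\ge0$. Let $\omega$ be a right Haar measure on $\mathcal T$, and let $\mathcal F\subset\mathcal T$ be compact with $\omega(\mathcal F)>0$. Tonelli's theorem and the substitution $T=\Gamma R$ give
$$\int_{\mathcal F\mathcal K^{-1}}\mathcal R(\hat\Sigma,\Gamma\Gamma^*)\,d\omega(\Gamma)\ge\int_{\mathcal F}\mathbb E[1_{\mathcal K}(R)\mathcal L(RV(T)R^*,I_p)]\,d\omega(T)\ge\omega(\mathcal F)\rho_{\mathcal K}.$$
The group $\mathcal T$ is solvable, hence amenable, so $\inf_{\mathcal F}\omega(\mathcal F\mathcal K^{-1})/\omega(\mathcal F)=1$ (Emerson and Greenleaf, 1967). Consequently $\sup_\Sigma\mathcal R(\hat\Sigma,\Sigma)\ge\rho_{\mathcal K}$. Let $\mathcal K\uparrow\mathcal T$. $\square$

**Theorem 2.1** Assume (A1)–(A3), use the loss (4), and let $v_1,\dots,v_p$ be positive. The constants $\bar\eta_k=\mathbb E[\eta_k(w)]$ depend only on the law of $W$ and satisfy $0<\bar\eta_k<\infty$.

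(i) If $v_1\le\dots\le v_p$, then for every $\Sigma$
$$\mathcal R(\hat\Sigma_v^{(JS)},\Sigma)-\mathcal R(\hat\Sigma_v^{(DS)},\Sigma)\ge\sum_{k=1}^{p-1}\bar\eta_k\,(v_{k+1}-v_k)\,\frac{\sigma_{k+1}}{\sigma_k}. \tag{15}$$
In particular, the improvement is strict at every $\Sigma$ when $v_1<v_p$.

(ii) If $v_k>v_{k+1}$ for some $k$, then $\hat\Sigma_v^{(DS)}$ has strictly larger risk than $\hat\Sigma_v^{(JS)}$ at some $\Sigma$.

(iii) With the weights (14), $\hat\Sigma_{\tilde v}^{(DS)}$ is minimax among estimators based on $S$. At every $\Sigma$ its risk is strictly smaller than the minimax risk $\rho$, and than the risk of any positive constant multiple of $S$.

**Proof.** Positivity of $\bar\eta_k$ follows from (A2) and Proposition 2.1. Taking $\Sigma=I_p$ in (10) gives $\bar\eta_k\le\mathbb E[\operatorname{Tr}W]$.

Put $\Delta_k(\Sigma)=\mathbb E[\sum_{i>k}(\zeta_i-\xi_i)]$. By (8) and (9), the left side of (15) equals $\sum_k(v_{k+1}-v_k)\Delta_k(\Sigma)$. Thus (10) proves (i).

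Part (iii) follows from (i) and Proposition 2.2. For its last assertion, note that a constant multiple of $S$ has constant risk, which must be at least $\rho$.

For (ii), take $\Sigma=\operatorname{Diag}(\sigma_1,\dots,\sigma_p)$. We claim that $\Delta_l(\Sigma)\to0$ as $\sigma_{l+1}/\sigma_l\to0$. The vectors $h_i=R^*\Gamma^*u_i/\sqrt{\ell_i}$ are orthonormal and satisfy
$$R^*\Sigma R\,h_i=\ell_ih_i,\qquad \xi_i=h_i^*R^*Rh_i.$$
Since $R$ is lower triangular, the last $p-l$ rows of $R^*\Sigma R$ form a matrix of operator norm at most $\sigma_{l+1}w_1$. For $i\le l$ we have $\ell_i\ge\sigma_lw_p$. The last $p-l$ coordinates of $h_i$ therefore have norm at most $\sigma_{l+1}w_1/(\sigma_lw_p)$.

It follows that $\sum_{i\le l}h_ih_i^*$ tends to the projection on the first $l$ coordinates, and so $\sum_{i\le l}\xi_i\to\sum_{i\le l}\zeta_i$. Dominated convergence, with the bound $\operatorname{Tr}W$, proves the claim.

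Now keep $\sigma_k=\sigma_{k+1}$ and let all other successive ratios tend to zero. The left side of (15) has upper limit at most $(v_{k+1}-v_k)\bar\eta_k<0$. $\square$

**Remark 2.1** Let $S$ be the residual sum of squares matrix, with $n\ge p$ and finite risk. Konno's theorem is the dominance statement in (i) for the densities (2) and the increasing weights $v_k=(n+p+1-2k)^{-1}$. Part (i) shows that the same two estimators compare in the same way under every law satisfying (A1)–(A3). No knowledge of that law is needed.

**Remark 2.2** The minimax weights do depend on the law. For matrix-variate $t$ errors, $W$ given $A$ is complex Wishart $\mathcal{CW}_p(n,A^{-1})$, where $A\sim\mathcal{CW}_p(\nu,I_p)$, $n\ge p$ and $\nu>p$. Given $A$, the matrix $R_{22}R_{22}^*$ is $\mathcal{CW}_{p-k}(n-k,A_{22}^{-1})$. The weights (14) are then determined by
$$\sum_{i>k}\kappa_i=\frac{(n-k)(p-k)}{\nu-p+k},\qquad 0\le k<p.$$

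The class of laws in (A1) is closed under inversion. This gives a comparison under several losses at once.

**Corollary 2.1** Assume (A1) and $0<v_1\le\dots\le v_p$. Consider a nonnegative loss of the form
$$a_1(z)\operatorname{Tr}(\hat\Sigma\Sigma^{-1})+a_2(z)\operatorname{Tr}(\hat\Sigma^{-1}\Sigma)+a_3(z),\qquad z=\operatorname{Det}(\hat\Sigma\Sigma^{-1}),$$
with real measurable $a_1,a_2,a_3$ and $a_1,a_2\ge0$. At every $\Sigma$, the risk of $\hat\Sigma_v^{(DS)}$ is at most that of $\hat\Sigma_v^{(JS)}$. The inequality is strict if (A2) holds, $v_1<v_p$, $a_1+a_2>0$ everywhere, and the latter risk is finite.

**Proof.** Given $w$, the number $z$ is constant and common to both estimators, by (8). The conditional expectations of the first trace are compared by (9) and (10).

For the second trace, let $\Pi$ be the permutation matrix reversing the coordinates. The matrix $\Pi S^{-1}\Pi$ follows (3) with parameter $\Pi\Sigma^{-1}\Pi$ and with $\Pi W^{-1}\Pi$ in place of $W$. Its Cholesky factor is $\Pi(T^*)^{-1}\Pi$. For this matrix and the nondecreasing weights $(1/v_p,\dots,1/v_1)$, the estimators (7) are $\Pi(\hat\Sigma_v^{(JS)})^{-1}\Pi$ and $\Pi(\hat\Sigma_v^{(DS)})^{-1}\Pi$. Hence (9) and (10) also compare the second traces.

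Both comparisons are strict if $w_1>w_p$ and $v_1<v_p$. Integration over $w$ finishes the proof. $\square$

**Remark 2.3** The corollary covers the symmetrized Stein loss and the scale-free loss $z^{-1/p}\operatorname{Tr}(\hat\Sigma\Sigma^{-1})-p$. It also covers the precision loss $\mathcal L(\hat\Sigma^{-1},\Sigma^{-1})$. For that loss it gives a complex, distribution-free counterpart of the comparison conjectured for real Wishart matrices by Krishnamoorthy and Gupta (1989); see Perron (1997) and Sheena (2003) for $p=2$ and $p=3$.

Suppose finally that $S$ has rank $r<p$. Define (7) with $r$ weights, a $p\times r$ lower trapezoidal $T$ with positive diagonal, and the $r$ positive eigenvalues of $S$. Following Tsukuma (2016), use the loss
$$\operatorname{Tr}(\hat\Sigma\Sigma^{-1})-\log\pi(\hat\Sigma\Sigma^{-1})-r,$$
where $\pi$ denotes the product of the positive eigenvalues.

**Corollary 2.2** In (3), let $W$ be positive semidefinite, unitarily invariant in law, and almost surely of rank $r$, where $2\le r<p$. Assume that its positive eigenvalues are not almost surely all equal, and that $\operatorname{Tr}W$ and $\log\pi(W)$ are integrable. If $0<v_1\le\dots\le v_r$ and $v_1<v_r$, then under this loss $\hat\Sigma_v^{(DS)}$ has strictly smaller risk than $\hat\Sigma_v^{(JS)}$ at every $\Sigma$.

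**Proof.** Represent $W$ as $HW_0H^*$, where $H$ consists of $r$ columns of a Haar unitary matrix, and $W_0$ is independent of $H$ and satisfies (A1)–(A3) in dimension $r$. Condition on $H$.

The top $r\times r$ block of $\Gamma H$ is almost surely nonsingular. We can therefore write $\Gamma H=F\Gamma_0$, where $\Gamma_0$ is nonsingular, $F^*F=I_r$, and $F$ is lower trapezoidal with positive diagonal. Put $S_0=\Gamma_0W_0\Gamma_0^*$ and $\Sigma_0=\Gamma_0\Gamma_0^*$. Then $S=FS_0F^*$ and $F^*\Sigma^{-1}F=\Sigma_0^{-1}$.

Each of the two estimators equals $F\hat\Sigma_0F^*$, where $\hat\Sigma_0$ is the corresponding estimator computed from $S_0$. Its loss is the $r$-dimensional loss $\mathcal L(\hat\Sigma_0,\Sigma_0)$. Apply Theorem 2.1(i) and integrate over $H$. $\square$

## 3 Proofs of Lemmas

We first indicate the origins of the method. Lemma 2.1 is a form of the known correspondence between products of unitarily invariant matrices and tensor products of representations. Klyachko (2000) related the multiplicative and additive eigenvalue problems through spherical functions. Path and network descriptions of the associated measures appear in Biane et al. (2009) and Alekseev et al. (2017). The use of label–variable symmetry to identify the law of a product appears in Gorin and Marcus (2020, Section 2). We prove the version needed here directly. Our contribution is the monotonicity in Lemma 2.2 and its use in comparing risks.

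We need some facts about semistandard tableaux with entries in $\{1,\dots,p\}$; see Fulton (1997, Chapters 2, 3 and 5). The pattern $x$ of a tableau $P$ is defined by letting $x_i^{(m)}$ count the entries at most $m$ in row $i$. This identifies tableaux of shape $\alpha$ with the integer points of $\mathcal P(\alpha)$. Write $z^P$ for the monomial in which the exponent of $z_m$ is the number of entries equal to $m$. The Schur polynomial $s_\alpha(z)$ is the sum of $z^P$ over tableaux of shape $\alpha$.

**(T1)** The column word of a tableau reads its columns from left to right, each in decreasing order. The product $P\cdot P'$ is the insertion tableau of the concatenated column words, and $z^{P\cdot P'}=z^Pz^{P'}$.

**(T2)** (Greene, 1974.) The first $j$ rows of the insertion tableau of a word have total length equal to the largest total length of $j$ disjoint weakly increasing subsequences.

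**(T3)** Every tableau of shape $\lambda$ has exactly $\mathrm{LR}_{\alpha\alpha'}^\lambda$ factorizations $P\cdot P'$ with shapes $\alpha,\alpha'$, where $s_\alpha s_{\alpha'}=\sum_\lambda\mathrm{LR}_{\alpha\alpha'}^\lambda s_\lambda$.

**Lemma 3.1** If $P,P'$ have patterns $x,y$ and $P\cdot P'$ has shape $\lambda$, then $\lambda_1+\dots+\lambda_j=G_j(x,y)$.

**Proof.** List the columns of $P$, followed by those of $P'$, as sets $K_1,\dots,K_s$. For $u\in[l-1,l)$, the number $e(x;u,I)$ counts the elements of $I$ in column $l$ of $P$, and similarly for $y$. On each unit interval in (5), replace the map by a value it takes there that maximizes the integrand. This preserves feasibility and shows that
$$G_j(x,y)=\max_{I^1\le\dots\le I^s}\sum_{l=1}^s\#(I^l\cap K_l). \tag{16}$$

Given a chain in (16), take the $r$th smallest element of each $I^l$ and retain it when it belongs to $K_l$. For $r=1,\dots,j$, this produces $j$ disjoint weakly increasing subsequences. By (T1) and (T2), $G_j(x,y)\le\lambda_1+\dots+\lambda_j$.

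Conversely, take $j$ disjoint weakly increasing subsequences. Each uses at most one letter from a column, so it extends to a nondecreasing function $f_r:\{1,\dots,s\}\to\{1,\dots,p\}$. Their total length is at most
$$\sum_l\#(\{f_1(l),\dots,f_j(l)\}\cap K_l).$$
Sorting the values at each $l$ preserves monotonicity in $l$, so assume $f_1\le\dots\le f_j$. Define
$$g_1=f_1,\qquad g_r=\max(f_r,g_{r-1}+1),\qquad i_r=\min(g_r,p-j+r).$$
Each $i_r$ is nondecreasing in $l$, and $1\le i_1<\dots<i_j\le p$.

Fix $l$. By induction on $r$, every integer in $[f_r,g_r]$ occurs among $g_1,\dots,g_r$. If $g_r\le p-j+r$, then $g_r=i_r$. If $p-j+r<g_r\le p$, then $g_r=p-j+r'$ for some $r<r'\le j$, and $g_{r'}>g_r$ gives $g_r=i_{r'}$. Hence $I^l=\{i_1(l),\dots,i_j(l)\}$ contains every $f_r(l)$. These sets form a chain in (16), which proves the reverse inequality. $\square$

### 3.1 Proof of Lemma 2.1

Let $\varepsilon>0$, $q=e^\varepsilon$ and $\delta=(p-1,\dots,1,0)$. For a vector $a$, write $q^a=(q^{a_1},\dots,q^{a_p})$. Put
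$$\alpha_i=\lfloor\varepsilon^{-1}\log c_i\rfloor,\qquad \alpha_i'=\lfloor\varepsilon^{-1}\log b_i\rfloor.$$
Choose independent tableaux $P,P'$ of shapes $\alpha,\alpha'$, with probabilities proportional to $(q^\delta)^P$ and $(q^\delta)^{P'}$. Let $x,y$ be their patterns and let $\lambda$ be the shape of $P\cdot P'$. We compute the limit of $\varepsilon\,\mathbb E[\lambda_1+\dots+\lambda_j]$ as $\varepsilon\downarrow0$ in two ways.

First,
$$(q^\delta)^P=\exp\Big(\varepsilon\sum_{m<p}|x^{(m)}|\Big).$$
The polytope $\mathcal P(\log c)$ has full dimension $p(p-1)/2$, because the $c_i$ are distinct. By convergence of Riemann sums, $\varepsilon x$ converges in law to a pattern $\bar x$ on this polytope with density proportional to $\exp(\sum_{m<p}|\bar x^{(m)}|)$. By a change of variables, this is the law of $\log\gamma$. Likewise, $\varepsilon y$ converges in law to $\log\gamma'$.

The function $G_j$ is positively homogeneous of degree one. It is also Lipschitz, since
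$$\int_0^\infty|n_m(x;u)-n_m(\bar x;u)|\,du\le\sum_i|x_i^{(m)}-\bar x_i^{(m)}|.$$
The scaled patterns are bounded, so Lemma 3.1 gives
$$\varepsilon\,\mathbb E[\lambda_1+\dots+\lambda_j]\longrightarrow\mathbb E[G_j(\log\gamma,\log\gamma')]. \tag{17}$$

Second, by (T1) and (T3), the probability of the shape $\lambda$ is
$$\frac{\mathrm{LR}_{\alpha\alpha'}^\lambda\,s_\lambda(q^\delta)}{s_\alpha(q^\delta)s_{\alpha'}(q^\delta)}.$$
For any partition $\mu$ with at most $p$ parts, the formula $s_\lambda(z)=\operatorname{Det}(z_i^{\lambda_l+\delta_l})/\operatorname{Det}(z_i^{\delta_l})$ gives the symmetry
$$\frac{s_\mu(q^{\lambda+\delta})}{s_\mu(q^\delta)}=\frac{s_\lambda(q^{\mu+\delta})}{s_\lambda(q^\delta)}.$$
Using it first for $\lambda$ and then for $\alpha$ and $\alpha'$, we find
$$\mathbb E[s_\mu(q^{\lambda+\delta})]=s_\mu(q^\delta)\frac{s_\alpha(q^{\mu+\delta})s_{\alpha'}(q^{\mu+\delta})}{s_\alpha(q^\delta)s_{\alpha'}(q^\delta)}=\frac{s_\mu(q^{\alpha+\delta})s_\mu(q^{\alpha'+\delta})}{s_\mu(q^\delta)}\longrightarrow\frac{s_\mu(c)s_\mu(b)}{s_\mu(1,\dots,1)}.$$

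This limit is the expectation of $s_\mu$ at the eigenvalues of $BC$. Indeed, $s_\mu$ is the character of a polynomial representation $\varrho_\mu$ of $GL_p(\mathbb C)$ that is irreducible on the unitary group. By Schur's lemma, $\mathbb E[\varrho_\mu(C)]$ is $s_\mu(c)/s_\mu(1,\dots,1)$ times the identity. Multiplying by $\varrho_\mu(B)$ and taking the trace gives the assertion.

For $\varepsilon\le1$, the vectors $q^{\lambda+\delta}$ and the ordered eigenvalues of $BC$ lie in one compact subset of $\{z:z_1\ge\dots\ge z_p\ge1\}$. Schur polynomials span the symmetric polynomials, which separate the points of this set. By the Stone–Weierstrass theorem, $q^{\lambda+\delta}$ converges in law to the ordered eigenvalues of $BC$. Applying the continuous function $\sum_{i\le j}\log z_i$, we obtain
$$\varepsilon\,\mathbb E[\lambda_1+\dots+\lambda_j]\longrightarrow\mathbb E[\Lambda_j(BC)].$$
Comparison with (17) proves the lemma. $\square$

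### 3.2 Proof of Lemma 2.2

Put $\phi(u)=\log(e^u+t)$, $x=\log\gamma$, $\tilde x=\phi(x)$ and $a=\log c_1$. For every $j$-element set $K$,
$$e(\tilde x;\phi(u),K)=e(x;u,K)\quad(u\ge0),\qquad e(\tilde x;s,K)=j\quad(0\le s<\phi(0)). \tag{18}$$
Moreover,
$$\int_0^\infty e(x;u,I^\circ)\,du=\int_0^\infty n_j(x;u)\,du=|x^{(j)}|, \tag{19}$$
and the same identity holds for $\tilde x$.

Let $(I,J)$ attain the maximum defining $G_j(\tilde x,y)$. Since $e(y;u,J(u))\le\min\{j,n_p(y;u)\}$, we have
$$\theta:=\sum_{i\le j}y_i^{(p)}-\int_0^\infty e(y;u,J(u))\,du\ge0.$$
Define
$$h(u)=e(x;u,I(\phi(u)))-e(x;u,I^\circ),\qquad g(u)=\int_0^u h(s)\phi'(s)\,ds.$$
The function $h$ vanishes for $u\ge a$. By (18) and (19),
$$H_j(\tilde x,y)=g(a)-\theta. \tag{20}$$

We claim that $g(u)\ge0$ for every $u\ge0$. Replace $I$ by $I^\circ$ on $[0,\phi(u))$. The new pair is feasible, because $I^\circ$ is the least subset. By (18), its value in (5) is $G_j(\tilde x,y)-g(u)$. Optimality of $(I,J)$ proves the claim.

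Since $1/\phi'(u)=1+te^{-u}$, integration by parts now gives
$$\int_0^a h(u)\,du=(1+t/c_1)g(a)+t\int_0^a e^{-u}g(u)\,du\ge(1+t/c_1)g(a).$$
The pair $(I\circ\phi,J)$ is feasible. Using it in $G_j(x,y)$ and applying (19), we get
$$H_j(x,y)\ge\int_0^a h(u)\,du-\theta\ge(1+t/c_1)g(a)-\theta\ge(1+t/c_1)(g(a)-\theta).$$
By (20), this is the required inequality. $\square$

### 3.3 Proof of Lemma 2.4

By continuity we may assume that the $c_i$ are distinct. By (B), $\tau_m=\mathbb E[\sum_i1/\gamma_i^{(m)}]$, where $\gamma$ is uniform on $\mathcal P(c)$.

Condition on every row except row $j$. The entries $\gamma_i^{(j)}$ are then independent and uniform on the intervals $[a_i,a_i']$, where
$$a_i=\max\{\gamma_{i+1}^{(j+1)},\gamma_i^{(j-1)}\},\qquad a_i'=\min\{\gamma_i^{(j+1)},\gamma_{i-1}^{(j-1)}\},$$
and undefined entries are omitted. We have $a_1'=\gamma_1^{(j+1)}$ and $a_j=\gamma_{j+1}^{(j+1)}$. For $i<j$, the pair $(a_i,a_{i+1}')$ is a rearrangement of $(\gamma_{i+1}^{(j+1)},\gamma_i^{(j-1)})$. Thus the $2j$ endpoints are exactly the entries of rows $j-1$ and $j+1$.

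By convexity, the average of $1/z$ over $[a_i,a_i']$ is at most $(1/a_i+1/a_i')/2$. Summing over $i$ and taking expectations gives $2\tau_j\le\tau_{j-1}+\tau_{j+1}$. $\square$

## References

Alekseev, A., Podkopaeva, M., Szenes, A., 2017. A symplectic proof of the Horn inequalities. Adv. Math. 318, 711–736.

Baryshnikov, Yu., 2001. GUEs and queues. Probab. Theory Related Fields 119, 256–274.

Biane, P., Bougerol, P., O'Connell, N., 2009. Continuous crystal and Duistermaat–Heckman measure for Coxeter groups. Adv. Math. 221, 1522–1583.

Dey, D.K., Srinivasan, C., 1985. Estimation of a covariance matrix under Stein's loss. Ann. Statist. 13, 1581–1591.

Emerson, W.R., Greenleaf, F.P., 1967. Covering properties and Følner conditions for locally compact groups. Math. Z. 102, 370–384.

Fulton, W., 1997. Young Tableaux. Cambridge University Press, Cambridge.

Gorin, V., Marcus, A.W., 2020. Crystallization of random matrix orbits. Int. Math. Res. Not. 2020, 883–913.

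Greene, C., 1974. An extension of Schensted's theorem. Adv. Math. 14, 254–265.

Haddouche, A.M., Fourdrinier, D., Mezoued, F., 2020. Covariance matrix estimation under data-based loss. arXiv:2012.11920.

James, W., Stein, C., 1961. Estimation with quadratic loss. Proc. Fourth Berkeley Symp. Math. Statist. Probab. 1, 361–379.

Kiefer, J., 1957. Invariance, minimax sequential estimation, and continuous time processes. Ann. Math. Statist. 28, 573–601.

Klyachko, A.A., 2000. Random walks on symmetric spaces and inequalities for matrix spectra. Linear Algebra Appl. 319, 37–59.

Konno, Y., 2007. Improving on the sample covariance matrix for a complex elliptically contoured distribution. J. Statist. Plann. Inference 137, 2475–2486.

Krishnamoorthy, K., Gupta, A.K., 1989. Improved minimax estimation of a normal precision matrix. Canad. J. Statist. 17, 91–102.

Kubokawa, T., Srivastava, M.S., 1999. Robust improvement in estimation of a covariance matrix in an elliptically contoured distribution. Ann. Statist. 27, 600–609.

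Ollila, E., Palomar, D.P., Pascal, F., 2021. Shrinking the eigenvalues of M-estimators of covariance matrix. IEEE Trans. Signal Process. 69, 256–269.

Ollila, E., Tyler, D.E., Koivunen, V., Poor, H.V., 2012. Complex elliptically symmetric distributions: survey, new results and applications. IEEE Trans. Signal Process. 60, 5597–5625.

Perron, F., 1997. On a conjecture of Krishnamoorthy and Gupta. J. Multivariate Anal. 62, 110–120.

Sheena, Y., 2003. On minimaxity of the normal precision matrix estimator of Krishnamoorthy and Gupta. Statistics 37, 387–399.

Stein, C., 1977. Lectures on the theory of estimation of many parameters (in Russian). Zap. Nauchn. Sem. LOMI 74, 4–65.

Takemura, A., 1984. An orthogonally invariant minimax estimator of the covariance matrix of a multivariate normal population. Tsukuba J. Math. 8, 367–376.

Tsukuma, H., 2016. Estimation of a high-dimensional covariance matrix with the Stein loss. J. Multivariate Anal. 148, 1–17.
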